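\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\FE}{\mathsf{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A lower bound for randomised moments of Schur measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cohen, Cunden and O'Connell [Electron. J. Probab. 25 (2020)] found that the factorial moments of the Charlier ensemble become exactly proportional to the moments of an equilibrium measure when the number of particles is Poissonised. We study how far this extends among Schur measures with a rational symbol. The multiplicities of the zeros and poles may have any joint law with finite moments that does not depend on their positions. Suppose that there are at least two zeros and two poles, and that the smallest multiplicity has mean $L\geq1$. We prove that, for some $k\leq5$, the $k$th factorial moment is at distance at least $cL^{k-1}$, as a function of the positions, from every linear combination of the equilibrium moments of order at most $k$. The exponent is optimal. With at most one zero or at most one pole, exact identities exist for suitable limiting proportions. For the measures $s_\lambda(x)s_\lambda(y)$ with at least two values in each alphabet, the bound holds for every $k\geq3$ and against arbitrary test functions.
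\end{abstract}

\maketitle

\section{Introduction and definitions}

A Schur measure~\cite{Okounkov} is a probability measure on integer partitions of the form
\begin{equation}\label{eq:schur}
P(\lambda)=\frac1Z\,s_\lambda(\omega)s_\lambda(\omega'),
\end{equation}
where $\omega,\omega'$ are specialisations at which all Schur functions are nonnegative. If $\omega$ consists of $N$ positive variables, then the points $x_r=\lambda_r+N-r$, $1\leq r\leq N$, form a system of $N$ particles on $\N=\{0,1,\dots\}$. When each specialisation repeats a single value, one obtains the Meixner and Krawtchouk orthogonal polynomial ensembles, and in a limit the Charlier ensemble~\cite{J00,J01}. Specialisations with several values describe last passage percolation and domino tilings with inhomogeneous weights.

The \emph{factorial moments} of the particle system are
\begin{equation}\label{eq:fact}
S_k=\sum_\lambda P(\lambda)\sum_{r=1}^N x_r^{\underline k},\qquad x^{\underline k}=x(x-1)\cdots(x-k+1).
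\end{equation}
If the numbers of variables grow in fixed proportions, the rescaled factorial moments converge to the moments $\mu_k$ of a limiting measure. As in the classical cases, we call it the \emph{equilibrium measure}.

Exact moment formulae at finite size go back to Harer and Zagier~\cite{HZ} and to Haagerup and Thorbj\o rnsen~\cite{HT} for random matrices (see also~\cite{CMOS}), and to Ledoux~\cite{Ledoux} for discrete ensembles. Starting from Ledoux's formulae, Cohen, Cunden and O'Connell~\cite{CCO} discovered that a random number of particles can remove the finite size corrections altogether. In the Charlier ensemble with $N-1$ Poisson distributed, the mean of $S_k/N$ is an explicit multiple of $\mu_k$ for every $k$. For the Meixner ensemble with $\gamma=1$ they recovered $\mu_k$ after a weighting and a limit, and they asked whether a suitable randomisation exists for general $\gamma$.

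Cohen~\cite{Cohen} later randomised the discrete $q$-Hermite and $q$-Laguerre ensembles, building on~\cite{MPS}, and obtained basic hypergeometric orthogonal polynomials. Schur measures with general random parameters have been studied by Bufetov, Petrov and Zografos~\cite{BPZ} and by Zografos~\cite{Zografos}, who proved laws of large numbers and central limit theorems. We know of no earlier result that limits what randomisation can achieve at finite size.

In this paper we prove such a result for Schur measures whose symbol is rational. We let all the multiplicities be random, with an arbitrary joint law having finite moments and not depending on the values of the variables. We also let the mean of $S_k$ be matched by any linear combination of $1,\mu_1,\dots,\mu_k$. Even with this freedom, an exact identity is impossible once the symbol has two zeros and two poles.

The paper is organised as follows. Section~\ref{sec:mom} recalls the moment formulae and proves a linear independence lemma. In Section~\ref{sec:exact} we determine when the randomised moments can be proportional to the equilibrium moments. This happens precisely when the symbol has no pole, or has one pole which outweighs all the zeros.

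The main result is in Section~\ref{sec:lower}. With at least two zeros and two poles, every randomisation of size $L\geq1$ leaves an error of at least $cL^{k-1}$ in the $k$th moment, for some $k\leq5$. Since $S_k$ has degree $k+1$ in the multiplicities, this is a relative error of order $L^{-2}$. That order is already attained by rounding the multiplicities to integers. The proof constructs a nonnegative polynomial in the multiplicities whose mean would have to vanish.

In Section~\ref{sec:kernel} we consider two ordinary alphabets, each taking at least two values. A different argument gives the same bound for each $k\geq3$, with the equilibrium measure integrated against any locally integrable function. Hence no Markov kernel independent of those values maps the equilibrium measure to the randomised one-point function.

\section{Moment formulae for Schur measures}\label{sec:mom}

\subsection{Rational symbols}
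Divide the indices $1,\dots,d$ into two nonempty \emph{sides}, inner ($I$) and outer ($O$), and declare each index to be a \emph{zero} or a \emph{pole}. We call these data a \emph{type}. Each index has a position $\zeta_i$, which ranges over
\[
\begin{array}{c|cc}
 &\text{inner}&\text{outer}\\\hline
\text{zero}&(0,1)&(-\infty,-1)\\
\text{pole}&(-1,0)&(1,\infty)
\end{array}
\]
and an integer multiplicity $m_i$, with $m_i\geq0$ for zeros and $m_i\leq0$ for poles. Let $\M$ be the set of such vectors $m$. Throughout, $\Omega$ is a fixed closed ball of positive radius in the set of positions.

We define the specialisations in~\eqref{eq:schur} on the complete symmetric functions by
\[
\sum_n h_n(\omega)z^n=\prod_{i\in I}(1-\zeta_iz)^{-m_i},\qquad
\sum_n h_n(\omega')z^n=\prod_{i\in O}(1-z/\zeta_i)^{m_i}.
\]
The \emph{symbol} of the measure is $F(z)=\prod_i(z-\zeta_i)^{m_i}$. The main examples are the following.
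\begin{enumerate}[(a)]
\item One inner zero and one outer pole, with $m=(N,-N-\gamma+1)$, give the Meixner ensemble with parameters $\gamma$ and $q=\zeta_1/\zeta_2$.
\item One inner zero and one outer zero, with $m=(N,K+1-N)$, give the Krawtchouk ensemble on $\{0,\dots,K\}$ with $p/(1-p)=-\zeta_1/\zeta_2$.
\item A type is \emph{geometric} if all inner indices are zeros and all outer indices are poles. The measure is then proportional to $s_\lambda(x)s_\lambda(y)$, where $x$ contains $m_i$ copies of $\zeta_i$ for $i\in I$, and $y$ contains $|m_i|$ copies of $1/\zeta_i$ for $i\in O$.
\end{enumerate}

Put $N=\sum_{i\in I}m_i$ and $x_r=\lambda_r+N-r$. Inner poles allow $\lambda$ to have arbitrarily many rows, so in general we define
\[
S_k(m;\zeta)=\sum_\lambda P(\lambda)\sum_{r\geq1}\Big(x_r^{\underline k}-(N-r)^{\underline k}\Big)+\frac{N^{\underline{k+1}}}{k+1}.
\]
This agrees with~\eqref{eq:fact} when there are no inner poles. We write
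\[
g_i=\frac{z}{z-\zeta_i},\qquad \av{f}=\oint_{|z|=1}f(z)\frac{\de z}{2\pi \mathrm{i} z},
\]
and use multi-index notation for $g^\alpha$, $m^{\underline\alpha}$ and $\binom m\alpha$.

\begin{thm}[after Okounkov~\cite{Okounkov}]\label{thm:ok}
For $k\geq0$,
\begin{equation}\label{eq:Sk}
S_k(m;\zeta)=k!\,[h^{k+1}]\Big\langle\prod_i(1+hg_i)^{m_i}\Big\rangle
=k!\sum_{|\alpha|=k+1}\binom m\alpha\av{g^\alpha}.
\end{equation}
\end{thm}

\begin{proof}
By~\cite[Theorems 1 and 2]{Okounkov}, the probability that $x\in\{x_r:r\geq1\}$ is the coefficient of $w^xz^{-x}$ in
$\frac{z}{w-z}\frac{F(w)}{F(z)}$, expanded near the unit circle with $|z|<|w|$. Setting $w=(1+h)z$, with $h>0$ small, gives
\[
\sum_\lambda P(\lambda)\sum_{r\geq1}(1+h)^{x_r}=\frac1h\Big\langle\prod_i(1+hg_i)^{m_i}\Big\rangle .
\]
Subtract $\sum_r(1+h)^{N-r}=(1+h)^N/h$, add $((1+h)^N-1)/h$, and expand in $h$. The expansion is justified because $|\lambda|$ has an exponential moment.
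\end{proof}

A \emph{profile} is a vector $\tau\in\R^d$ with $\tau_i>0$ for zeros and $\tau_i<0$ for poles. If $m/t\to\tau$ as $t\to\infty$, then $t^{-k-1}S_k$ converges to the \emph{equilibrium moment}
\begin{equation}\label{eq:mu}
\mu_k=\mu_k(\tau;\zeta)=\frac{\av{u^{k+1}}}{k+1},\qquad u=\sum_i\tau_ig_i .
\end{equation}
Without inner poles, the method of moments shows that the mean of $t^{-1}\sum_{r\leq N}\delta_{x_r/t}$ converges weakly to a measure $\rho_\zeta$ with moments $\mu_k$. Its mass is $\sum_{i\in I}\tau_i$, and its support lies in $[0,\max_{|z|=1}|u|]$. It has density at most $1$, since the particles occupy distinct integers.

\subsection{Linear independence}
Call a multi-index \emph{mixed} if its support meets both sides. If $\alpha$ is not mixed, then $\av{g^\alpha}$ is the value of $g^\alpha$ at $0$ or at $\infty$, and so does not depend on $\zeta$.

\begin{lem}\label{lem:indep}
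For each $n\geq2$, the function $1$ and the functions $\av{g^\alpha}$, with $\alpha$ mixed and $|\alpha|=n$, are linearly independent on $\Omega$.
\end{lem}

\begin{proof}
Suppose that $\sum_\alpha c_\alpha\av{g^\alpha}$ is constant on $\Omega$, with some $c_\alpha\neq0$. It is holomorphic in the variables $\zeta_i$ ($i\in I$) and $1/\zeta_i$ ($i\in O$) on the unit polydisc, so it is constant there. For $p\geq1$ and $|z|=1$,
\[
g_i^p=\pm(-1)^{p-1}\sum_a\binom{-a-1}{p-1}(\zeta_i/z)^a .
\]
Here we take $+$ and $a\geq0$ for an inner index, and $-$ and $a\leq-1$ for an outer one.

Let $T$ be maximal among the supports of those $\alpha$ with $c_\alpha\neq0$. Consider the coefficient of $\prod_{i\in T}\zeta_i^{a_i}$, where the $a_i$ are nonzero, have the permitted signs, and sum to zero. Only multi-indices with support $T$ contribute. With $t_i=-a_i-1$ we obtain
\[
\sum_{\operatorname{supp}\alpha=T}c_\alpha\prod_{i\in T}\binom{t_i}{\alpha_i-1}=0 .
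\]
Since $T$ meets both sides, the available $a$ are the lattice points of a nonempty open cone in $\{\sum a_i=0\}$. The polynomial above therefore vanishes on the whole hyperplane $\sum t_i=-|T|$. On that hyperplane,
\[
-(|T|+|\beta|)\binom t\beta=\sum_{i\in T}(\beta_i+1)\binom t{\beta+e_i}.
\]
Hence the $\binom t\beta$ with $|\beta|=n-|T|$ span all polynomials of degree at most $n-|T|$ on the hyperplane. Their number equals the dimension of this space, so they are independent. This is a contradiction.
\end{proof}

\section{Exact randomisations}\label{sec:exact}

A \emph{randomisation} is a random vector $m\in\M$ with all moments finite, whose law does not depend on $\zeta$. We write $\EE$ for expectation over $m$, and call
\[
L=\EE\min_i|m_i|
\]
the \emph{size} of the randomisation. Thus $L>0$ just means that, with positive probability, all the zeros and poles are present. We compare $\EE S_k$ and $\mu_k$ as functions of $\zeta\in\Omega$, since at a single point proportionality would say nothing. The normalised moments $S_k/N$ of~\cite{CCO} are covered as well, by reweighting the law with $1/N$.

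\begin{thm}\label{thm:prop}
Fix a type and a profile. The following are equivalent.
\begin{enumerate}[(i)]
\item There are constants $c_k$ and a randomisation with $L>0$ such that $\EE S_k=c_k\mu_k$ on $\Omega$ for all $k\geq1$.
\item The same holds for $k=2,3$.
\item There is no pole, or there is exactly one pole and $\sum_i\tau_i<0$.
\end{enumerate}
When they hold, $L$ can be taken arbitrarily large.
\end{thm}

\begin{proof}
Assume (iii). We construct $m$ and a positive random variable $Y$ such that, as formal power series in indeterminates $g_i$,
\begin{equation}\label{eq:exact}
\EE\prod_i(1+g_i)^{m_i}=\EE\exp\Big(Y\sum_i\tau_ig_i\Big).
\end{equation}
By~\eqref{eq:Sk}, this gives (i) with $c_k=\EE Y^{k+1}$.

If there is no pole, let the $m_i$ be independent Poisson variables with means $t\tau_i$, and let $Y=t$. If $p$ is the only pole, put $\delta=-\sum_i\tau_i$, and let $\delta Y$ be a standard gamma variable with integer shape $r\geq1$. Given $Y$, let the $m_i$, $i\neq p$, be independent Poisson variables with means $Y\tau_i$. Set $m_p=-r-\sum_{i\neq p}m_i$. The left side of~\eqref{eq:exact} is then
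\[
(1+g_p)^{-r}\Big(1-\sum_{i\neq p}\frac{\tau_i(g_i-g_p)}{\delta(1+g_p)}\Big)^{-r}
=\Big(1-\frac1\delta\sum_i\tau_ig_i\Big)^{-r},
\]
as required. The size tends to infinity with $t$ or $r$.

Clearly (i) implies (ii). Assume (ii). By Lemma~\ref{lem:indep}, $\EE m^{\underline\alpha}=c_k\tau^\alpha$ for mixed $\alpha$ with $|\alpha|=k+1\in\{3,4\}$. Choose $a\in I$ and $b\in O$, and put
\[
w=\frac{m_am_b}{\tau_a\tau_b}\geq0,\qquad m'=m-e_a-e_b .
\]
Then
\begin{equation}\label{eq:cov}
\EE[wm_i']=c_2\tau_i,\qquad \EE[wm_i'm_j']=c_3\tau_i\tau_j+c_2\tau_i\delta_{ij}.
\end{equation}
Suppose that $p$ is a pole. We have $wm_p'\leq0$, strictly when all $m_i\neq0$, so $c_2>0$. By~\eqref{eq:cov},
\[
0\leq\EE[w(\xi\cdot m')^2]=c_2\sum_i\tau_i\xi_i^2\qquad\text{whenever }\xi\cdot\tau=0 .
\]
A nonzero $\xi$ supported on two poles would violate this, so $p$ is the only pole. Let $\tau_+=\sum_{i\neq p}\tau_i$, and take $\xi_p=\tau_+$ and $\xi_i=|\tau_p|$ for $i\neq p$. We find $|\tau_p|\geq\tau_+$. Equality would force $w\sum_im_i'=0$ almost surely, whereas~\eqref{eq:cov} would give $\EE[wm_p'\sum_im_i']=c_2\tau_p\neq0$. This proves (iii).
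\end{proof}

\begin{rem}
Consider the Meixner profile $\tau=(1,-1-c)$ with $c>0$. Take $r=\gamma-1$ above and size-bias $N$. Then $N-1$ is negative binomial with parameters $\gamma$ and $1/(1+c)$, and
\[
\EE[S_k/N]=\gamma(\gamma+1)\cdots(\gamma+k-1)\,c^{-k}\mu_k .
\]
By Ledoux's formula~\cite[Theorem 2]{CCO}, $S_k/N$ is a polynomial in $N$ and $\gamma$, so the identity extends to all real $\gamma>0$. This is a randomisation of the kind sought at the end of~\cite{CCO}. For $c=0$, the case which is reached there through a limit, Theorem~\ref{thm:prop} shows that no randomisation gives proportional moments.
\end{rem}

\section{Lower bounds for randomised moments}\label{sec:lower}

Proportionality is tied to the use of falling factorials. To allow for other polynomial test functions, we define
\[
\err_k=\min_{c_0,\dots,c_k\in\R}\ \max_{\zeta\in\Omega}\ \Big|\EE S_k(m;\zeta)-c_0-\sum_{j=1}^kc_j\mu_j(\tau;\zeta)\Big| .
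\]
The coefficients may depend on $k$ and on the randomisation in any way. We do not assume that $m$ is concentrated, or that its mean is proportional to $\tau$.

\begin{thm}\label{thm:main}
Fix a type, a profile $\tau$ and a ball $\Omega$.
\begin{enumerate}[(i)]
\item Suppose that there are at least two zeros and at least two poles. Then no randomisation with $L>0$ has $\err_1=\dots=\err_5=0$. Moreover, there is $c>0$ such that every randomisation with $L\geq1$ satisfies
\[
\max_{1\leq k\leq5}\frac{\err_k}{L^{k-1}}\geq c .
\]
\item For every type and profile, there are randomisations with $L\to\infty$ such that $\err_k=O(L^{k-1})$ for each $k\geq1$.
\end{enumerate}
\end{thm}

The proof uses three lemmas.

\subsection{A formal expectation}
Define a linear map $\FE:\R[m_1,\dots,m_d]\to\R[y,v]$ by the formal identity
\begin{equation}\label{eq:FE}
\sum_\alpha\FE\binom m\alpha\,g^\alpha=\exp\Big(y\sum_i\frac{\tau_ig_i}{1-vg_i}\Big).
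\end{equation}
For positive $y$, $v$ and $\tau_i$, this is the expectation for independent P\'olya--Aeppli variables~\cite{JKK}. At a pole the intensity is negative, and $\FE$ is only an algebraic device.

\begin{lem}\label{lem:FE}
For $k\geq0$,
\[
\FE S_k=\sum_{j=0}^k\binom kj^2(k-j)!\,y^{j+1}v^{k-j}\mu_j .
\]
\end{lem}

\begin{proof}
Let $\mathcal D=\sum_ig_i^2\,\partial/\partial g_i$. Since $z\partial_zg_i=g_i-g_i^2$, every homogeneous polynomial $R(g)$ of degree $j$ satisfies
\begin{equation}\label{eq:parts}
\av{\mathcal DR}=j\av R .
\end{equation}
Also $e^{v\mathcal D}g_i=g_i/(1-vg_i)$, so the right side of~\eqref{eq:FE} is $e^{v\mathcal D}e^{yu}$. Its part of degree $k+1$ in $g$ is
\[
\sum_{j=0}^k\frac{y^{j+1}v^{k-j}}{(j+1)!\,(k-j)!}\,\mathcal D^{k-j}u^{j+1}.
\]
By~\eqref{eq:parts}, $\av{\mathcal D^{k-j}u^{j+1}}=(k!/j!)(j+1)\mu_j$. Now apply~\eqref{eq:Sk}.
\end{proof}

Call a polynomial $Q(m)$ \emph{mixed} if it vanishes whenever all inner variables vanish, and whenever all outer variables vanish. Equivalently, $Q$ is a linear combination of the $\binom m\alpha$ with $\alpha$ mixed.

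\begin{lem}\label{lem:dual}
Let $Q$ be a mixed polynomial of degree at most $n$ with $\FE Q=0$. There is a constant $C$ such that every randomisation satisfies
\[
|\EE Q(m)|\leq C\sum_{k=1}^{n-1}\err_k .
\]
\end{lem}

\begin{proof}
Let $c_{kj}$ be optimal coefficients in $\err_k$. The monomials $y^{j+1}v^{k-j}$ are distinct for distinct pairs $(k,j)$. By Lemma~\ref{lem:FE}, there is therefore a single linear functional $\varphi$ on $\R[y,v]$ such that $\varphi(\FE S_k)=\sum_{j=1}^kc_{kj}\mu_j$ for all $k\geq1$. By~\eqref{eq:Sk},
\[
\EE S_k-c_{k0}-\sum_{j=1}^kc_{kj}\mu_j
=\text{constant}+k!\sum_{\substack{|\alpha|=k+1\\ \alpha\text{ mixed}}}
\Big[(\EE-\varphi\FE)\binom m\alpha\Big]\av{g^\alpha}.
\]
By Lemma~\ref{lem:indep} and the equivalence of norms in finite dimension, each square bracket has modulus at most $C_k\err_k$. Finally, $\EE Q=(\EE-\varphi\FE)Q$ is a fixed linear combination of these brackets.
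\end{proof}

\subsection{Nonnegative polynomials with formal mean zero}
As usual in a moment problem, we rule out a measure by exhibiting a nonnegative polynomial which it would have to annihilate.

\begin{lem}\label{lem:cert}
Suppose that there are at least two zeros and at least two poles. There exist $n\in\{4,5,6\}$, $c>0$ and a mixed polynomial $Q$ of degree $n$ such that
\[
\FE Q=0,\qquad Q(m)\geq c\big(\min_i|m_i|\big)^{n-2}\quad\text{for all }m\in\M .
\]
\end{lem}

\begin{proof}
Put $X_i=m_i/\tau_i$, which is nonnegative on $\M$, and $\eps=1+2v$. Substituting $g_i=e^{h_i}-1$ in~\eqref{eq:FE} shows that, under $\FE$, the $X_i$ are independent with $r$th cumulants $\tau_i^{1-r}y\kappa_r$, where
\[
\sum_{r\geq1}\kappa_r\frac{h^r}{r!}=\frac{2}{\coth(h/2)-\eps}.
\]
The first five are
\[
\kappa_1=1,\quad\kappa_2=\eps,\quad\kappa_3=\frac{3\eps^2-1}2,\quad
\kappa_4=3\eps^3-2\eps,\quad\kappa_5=\frac{15\eps^4-15\eps^2+2}{2}.
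\]
Replacing $(m,\tau)$ by $(-m,-\tau)$ amounts to replacing $\eps$ by $-\eps$, and rescaling $\tau$ amounts to rescaling $y$. We may therefore interchange zeros with poles, and rescale $\tau$.

Choose zeros $1,2$ and poles $3,4$ which are not all on the same side. Let $a_i=1/|\tau_i|$ and
\[
\ell=X_1-X_2,\qquad Y_+=\frac{\ell^2}{a_1+a_2},\qquad Y_-=\frac{(X_3-X_4)^2}{a_3+a_4}.
\]
The two squares have opposite formal means:
\begin{align*}
\FE Y_+&=y\eps,&\FE X_1^2&=y^2+a_1y\eps,&\FE[X_1Y_+]&=y^2\eps+\frac{a_1^2\,y\kappa_3}{a_1+a_2},\\
\FE Y_-&=-y\eps,&\FE X_3^2&=y^2-a_3y\eps,&\FE[X_3Y_-]&=-y^2\eps+\frac{a_3^2\,y\kappa_3}{a_3+a_4}.
\end{align*}
Define $\chi>0$ by $2\chi=a_1^2/(a_1+a_2)+a_3^2/(a_3+a_4)$. Up to relabelling and the symmetry above, the sides split the four indices in one of three ways.

\emph{Case 1: the split is $\{1,2\},\{3,4\}$.} Take
\[
Q=X_1X_3(Y_++Y_-+\chi)+3\chi Y_+Y_- .
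\]
The two summands have formal means $3\chi y^2\eps^2$ and $-3\chi y^2\eps^2$. The polynomial is mixed, has degree $4$, and is at least $\chi X_1X_3$.

\emph{Case 2: the split is $\{1,3\},\{2,4\}$.} Take
\[
Q=X_1X_3(X_4Y_++X_2Y_-+\chi X_2)+\frac{3\chi}{a_1+a_3}\big(X_1^2X_2Y_-+X_3^2X_4Y_+\big).
\]
The two summands have formal means $3\chi y^3\eps^2$ and $-3\chi y^3\eps^2$. The polynomial is mixed, has degree $5$, and is at least $\chi X_1X_2X_3$.

\emph{Case 3: the split is $\{1\},\{2,3,4\}$.} Rescale so that $\tau_1=1$. Then $X_1\in\N$. Write
\[
b=a_2,\qquad\sigma=1+b,\qquad\theta=\frac{1+b^2}2,\qquad\beta=3\theta-2b .
\]
Expanding moments in cumulants gives
\begin{align*}
\FE[X_1\ell^2]&=y(\sigma y\eps+\kappa_3),\\
\FE[X_1\ell^3]&=y\big(\sigma y((1-b)\kappa_3+3\eps^2)+\kappa_4\big),\\
\FE[X_1\ell^4]&=y\big(3\sigma^2y^2\eps^2+\sigma y((1-b+b^2)\kappa_4+(10-4b)\eps\kappa_3)+\kappa_5\big),\\
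\FE[X_1X_2\ell^2]&=y^2(\sigma y\eps+\beta\eps^2-\theta),
\end{align*}
together with $\FE X_2^2=y(y+b\eps)$ and $\FE X_2^3=y(y^2+3by\eps+b^2\kappa_3)$. The three polynomials below are divisible by $X_1$ and vanish when $X_3=X_4=0$, so they are mixed.

If $b\geq1/2$, take
\[
Q=X_1X_3\big(\ell^2+\tfrac12\big)+X_1Y_-\big(\tfrac32X_1+(b-\tfrac12)X_2\big).
\]
The summands have formal means $\pm y^2\eps(\sigma y+3\eps/2)$. The degree is $4$, and $Q\geq X_1X_3/2$.

If $1/5\leq b<1/2$, take
\[
Q=X_1X_2X_3(\ell^2+\theta)+X_1X_2Y_-\,\frac{(\beta-b\sigma)X_1+(\sigma-\beta)X_2}{1-b}.
\]
The summands have formal means $\pm y^3\eps(\sigma y+\beta\eps)$. In this range, both $2(\beta-b\sigma)=3-6b+b^2$ and $2(\sigma-\beta)=-1+6b-3b^2$ are positive. The degree is $5$, and $Q\geq X_1X_2X_3/2$.

If $0<b<1/5$, we start from
\[
Q_0=X_1X_3\big(\ell^4+3\ell^2+\tfrac12\big)+X_1Y_-\big(\tfrac52\ell^3+2X_1\big).
\]
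With $\eta=(27-21b+12b^2)/4$ and $\eta'=(11-11b+8b^2)/4$, the formulae above give
\[
\FE Q_0=y^3\eps\,\big(3\sigma^2y\eps+\sigma\eta\eps^2-\sigma\eta'-2\big).
\]
Now take
\[
Q=Q_0+p_1X_1X_2X_3X_4(\ell^2+\theta)+X_1X_2Y_-\big(p_1\sigma X_2^2+p_2\ell^2+p_3\big).
\]
The terms in $y^5\eps$ cancel in $\FE Q$. The other terms vanish provided that
\begin{gather*}
3\sigma^2+\beta p_1=3b\sigma p_1+\sigma p_2,\qquad
\sigma\eta=\tfrac32b^2\sigma p_1+\beta p_2,\\
p_3=\tfrac12b^2\sigma p_1+\theta p_2-\sigma\eta'-2 .
\end{gather*}
The solution is
\begin{gather*}
p_1=\frac{\sigma^2(9+3b-6b^2)}{9-42b+46b^2-6b^3-3b^4},\qquad
p_2=3\sigma+\frac{3-10b-3b^2}{2\sigma}\,p_1,\\
p_3=\frac{2b}3p_2+\frac b2-b^3-\frac52 .
\end{gather*}
For $0<b<1/5$, the denominator of $p_1$ lies in $(0,9)$ and its numerator exceeds $9$. Hence $p_1\geq1$, $p_2\geq3$ and $p_3\geq-5/2$. If $X_1=0$ then $Q=0$. Otherwise $X_1\geq1$, and the factor multiplying $X_1Y_-$ in $Q$ is
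\[
\tfrac52X_1\ell^2+\big(p_2-\tfrac52\big)X_2\ell^2+p_1\sigma X_2^3+p_3X_2+2X_1
\geq X_2^3-3X_2+2 .
\]
The right side equals $(X_2-1)^2(X_2+2)\geq0$. Thus $Q\geq X_1X_2X_3X_4/2$, and the degree is $6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:dual} and~\ref{lem:cert}, with Jensen's inequality, give
\[
\sum_{k=1}^{n-1}\err_k\geq c'L^{n-2}
\]
for some $n\leq6$, with $c'>0$ independent of the randomisation. If $L\geq1$, then $L^{n-2}\geq L^{k-1}$ for every $k$ in the sum. This proves (i).

For (ii), write $u_m=\sum_im_ig_i$, so that
\[
\prod_i(1+hg_i)^{m_i}=\exp\big(hu_m-\tfrac12h^2\mathcal Du_m+O(h^3)\big).
\]
By~\eqref{eq:Sk} and~\eqref{eq:parts},
\[
S_k(m;\zeta)=\mu_k(m;\zeta)-\frac{k^2}2\mu_{k-1}(m;\zeta)+R_k(m;\zeta),
\]
where $R_k$ has degree at most $k-1$ in $m$, with coefficients bounded on $\Omega$. Let $m_i$ equal $\lfloor t\tau_i\rfloor$ or $\lceil t\tau_i\rceil$, with mean $t\tau_i$. Then $L\sim t\min_i|\tau_i|$. Since $m-t\tau$ is bounded and centred,
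\[
\EE S_k=t^{k+1}\mu_k-\frac{k^2}2t^k\mu_{k-1}+O(t^{k-1})
\]
uniformly on $\Omega$.
\end{proof}

\begin{cor}\label{cor:types}
A type admits a profile and a randomisation with $L>0$ for which every $\err_k$ vanishes if and only if it has at most one zero or at most one pole.
\end{cor}

\begin{proof}
By Theorems~\ref{thm:prop} and~\ref{thm:main}, it remains to treat types with at most one zero. Choose $\tau$ so that $\sum_i\tau_i>0$ if there is a zero. The construction of~\eqref{eq:exact} applies to the vector $-\tau$; call the resulting random vector $-m$. Replacing $1+g_i$ by $(1+g_i)^{-1}$ gives
\[
\EE\prod_i(1+g_i)^{m_i}=\EE\exp\Big(Y\sum_i\frac{\tau_ig_i}{1+g_i}\Big).
\]
This is an average of~\eqref{eq:FE} with $v=-1$ and $y=Y$. Lemma~\ref{lem:FE} then gives $\err_k=0$.
\end{proof}

\section{Mixtures over the equilibrium measure}\label{sec:kernel}

Without poles, the identity $\EE S_k=t^{k+1}\mu_k$ says that the randomised one-point function has the factorial moments of $t\int\operatorname{Poisson}(tx)\,\de\rho_\zeta(x)$. One might hope to escape Theorem~\ref{thm:main} by using another mixing kernel, which need not preserve polynomials. For geometric types this is impossible.

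\begin{thm}\label{thm:kernel}
Fix a geometric type with at least two indices on each side, a profile and a ball $\Omega$. For each $k\geq3$ there is $c>0$ such that
\[
\sup_{\zeta\in\Omega}\Big|\EE S_k(m;\zeta)-\int\psi\,\de\rho_\zeta\Big|\geq cL^{k-1}
\]
for every randomisation and every locally integrable $\psi:[0,\infty)\to\R$.
\end{thm}

By Theorem~\ref{thm:main}(ii), the exponent is optimal for every $k\geq3$.

For the proof, let $\mathcal E$ be the closed linear span of $\mu_0,\mu_1,\dots$ in $C(\Omega)$. Let $W$ be the span of the rational functions $\av{g^\alpha}$ with $|\alpha|=k+1$. Label the indices so that $1,2$ are inner and $3,4$ are outer. For $H\in W$, keep the other positions fixed and put
\[
H^\circ(\zeta_1,\dots,\zeta_4)=\lim_{t\to0}t^kH(1+t\zeta_1,\dots,1+t\zeta_4,\zeta_5,\dots,\zeta_d).
\]
Evaluating by residues shows that $\av{g^\alpha}^\circ=0$ unless $\alpha$ is supported on $\{1,2,3,4\}$. In that case,
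\begin{equation}\label{eq:circ}
\av{g^\alpha}^\circ=\oint\prod_{i=1}^4(z-\zeta_i)^{-\alpha_i}\frac{\de z}{2\pi\mathrm{i}},
\end{equation}
where the contour encloses $\zeta_1,\zeta_2$ but not $\zeta_3,\zeta_4$. The convergence is locally uniform for complex arguments with $\{\zeta_1,\zeta_2\}\cap\{\zeta_3,\zeta_4\}=\emptyset$.

Write $D_i=\tau_i^{-1}\partial/\partial\zeta_i$, and set
\[
E=D_1-D_2,\quad E'=D_3-D_4,\quad G=\frac{D_1}{\tau_1}+\frac{D_2}{\tau_2},\quad G'=\frac{D_3}{\tau_3}+\frac{D_4}{\tau_4}.
\]
We define an operator $\mathcal K$ and a linear functional $\Lambda$ on $W$ by
\[
\mathcal K=E^2E'^2+2E^2G'-2GE'^2,\qquad\Lambda H=(\mathcal KH^\circ)(0,0,1,1).
\]

\begin{lem}\label{lem:kill}
The functional $\Lambda$ vanishes on $W\cap\mathcal E$.
\end{lem}

\begin{proof}
Write $\zeta_{ij}=\zeta_j-\zeta_i$, and consider
\begin{align*}
\mathcal L={}&\zeta_{13}^3\zeta_{24}D_1D_3+\zeta_{24}^3\zeta_{13}D_2D_4-\zeta_{14}^3\zeta_{23}D_1D_4-\zeta_{23}^3\zeta_{14}D_2D_3\\
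&-\zeta_{12}^3\zeta_{34}D_1D_2-\zeta_{34}^3\zeta_{12}D_3D_4,\\
\mathcal M={}&\zeta_{23}\zeta_{24}\zeta_{34}D_2D_3D_4-\zeta_{13}\zeta_{14}\zeta_{34}D_1D_3D_4\\
&+\zeta_{12}\zeta_{14}\zeta_{24}D_1D_2D_4-\zeta_{12}\zeta_{13}\zeta_{23}D_1D_2D_3 .
\end{align*}
Both expressions vanish if each $D_i$ is replaced by $(z-\zeta_i)^{-2}$. For $\mathcal L$, the principal part at $z=\zeta_1$ vanishes because
\[
\zeta_{13}\zeta_{24}-\zeta_{14}\zeta_{23}-\zeta_{12}\zeta_{34}=0,\qquad\zeta_{24}-\zeta_{23}-\zeta_{34}=0,
\]
and the other principal parts vanish by antisymmetry in the indices. For $\mathcal M$, clear denominators and use that the matrix with rows $(1,\zeta_i,\zeta_i^2,(z-\zeta_i)^2)$ is singular.

Since $D_iu=z(z-\zeta_i)^{-2}$, it follows from~\eqref{eq:mu} that $\mathcal L$ and $\mathcal M$ annihilate every $\mu_j$. They therefore annihilate every $H\in\mathcal E$, in the sense of distributions on the interior of $\Omega$. If also $H\in W$, these are identities of rational functions. Both operators are translation invariant and homogeneous, so $\mathcal LH^\circ=\mathcal MH^\circ=0$.

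Let $J=(EH^\circ)(0,0,\zeta_3,\zeta_4)$. By~\eqref{eq:circ}, $J$ is a homogeneous polynomial of degree $k+1$ in $w_3=\tau_3/\zeta_3$ and $w_4=\tau_4/\zeta_4$. At $\zeta_1=\zeta_2=0$, the two equations become
\[
(\partial_{w_3}-\partial_{w_4})J=0,\qquad\partial_{w_3}\partial_{w_4}J=0 .
\]
The first makes $J$ a multiple of $(w_3+w_4)^{k+1}$, and the second then gives $J=0$. Up to sign, the contour in~\eqref{eq:circ} can be taken around $\zeta_3,\zeta_4$ instead, so the same argument applies to the outer pair. By translation invariance,
\begin{equation}\label{eq:diag}
EH^\circ=0\ \text{ on }\ \zeta_1=\zeta_2,\qquad E'H^\circ=0\ \text{ on }\ \zeta_3=\zeta_4 .
\end{equation}
Finally, at the point $(0,0,1,1)$, the Leibniz rule gives
\[
EE'\mathcal L=\mathcal K+\big(\tau_3^{-1}-\tau_4^{-1}\big)(E^2-3G)E'-\big(\tau_1^{-1}-\tau_2^{-1}\big)(E'^2+3G')E .
\]
Apply this to $H^\circ$. The left side vanishes, and so do the last two terms by~\eqref{eq:diag}.
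\end{proof}

\begin{lem}\label{lem:pos}
For $k\geq3$ there is $c>0$ such that $\Lambda S_k(m;\cdot)\geq c(\min_i|m_i|)^{k-1}$ for all $m\in\M$.
\end{lem}

\begin{proof}
By~\eqref{eq:Sk} and~\eqref{eq:circ},
\[
\Lambda S_k=k!\operatorname*{Res}_{z=0}\,[h^{k+1}]\,\mathcal K\Phi,\qquad
\Phi=\prod_{i=1}^4\Big(1+\frac h{z-\zeta_i}\Big)^{m_i},
\]
with all derivatives evaluated at $(0,0,1,1)$. Put
\begin{gather*}
A=\frac1z,\quad A_h=\frac A{1+hA},\quad B=\frac1{1-z},\quad B_h=\frac B{1-hB},\\
R=AA_h,\quad R'=BB_h,\quad n=m_1+m_2,\quad n'=|m_3|+|m_4|,\\
\ell=X_1-X_2,\quad\ell'=X_3-X_4,\quad U=\frac{m_1}{\tau_1^2}+\frac{m_2}{\tau_2^2},\quad U'=\frac{|m_3|}{\tau_3^2}+\frac{|m_4|}{\tau_4^2},
\end{gather*}
where $X_i=m_i/\tau_i$ as before. At the chosen point, $\Phi=(1+hA)^n(1-hB)^{-n'}$ and
\begin{align*}
G\Phi&=hRU\Phi,&E^2\Phi&=hR\big(hR\ell^2+U(A+A_h)\big)\Phi,\\
G'\Phi&=-hR'U'\Phi,&E'^2\Phi&=hR'\big(hR'\ell'^2+U'(B+B_h)\big)\Phi .
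\end{align*}
We use the elementary identities
\begin{gather*}
(A+A_h-2)(B+B_h-2)-4=h^2RR',\\
R(B+B_h-2)=R'(A+A_h-2)=AB_h+A_hB .
\end{gather*}
Since $\Phi$ is the product of an inner and an outer factor, they give
\begin{equation}\label{eq:KPhi}
\mathcal K\Phi=h^3RR'\Phi\,\Big\{hRR'(UU'+\ell^2\ell'^2)+(AB_h+A_hB)(U'\ell^2+U\ell'^2)\Big\}.
\end{equation}

We claim that~\eqref{eq:KPhi} is a series in monomials $h^jA^pB^q$, with $p,q\geq1$ and nonnegative coefficients. For $n\geq2$ this is immediate, because at most two factors $1+hA$ occur in a denominator. For $n=0$ the expression is zero. For $n=1$ we have $\ell^2=U$. Since $hRR'=AB_h-A_hB$, the braces then equal $2AB_hU(U'+\ell'^2)$, and the claim follows.

The residue of $A^pB^q$ at $0$ is $\binom{p+q-2}{p-1}\geq1$, so $\Lambda S_k\geq0$. If all $m_i\neq0$, then $n\geq2$ and~\eqref{eq:KPhi} contains the term
\[
UU'h^4A^4B^4(1+hA)^{n-2}(1-hB)^{-n'-2}.
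\]
Hence $\Lambda S_k\geq k!\,UU'\binom{n'+k-2}{k-3}$, which proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
The measures $\rho_\zeta$, $\zeta\in\Omega$, have density at most $1$ and are supported in a common bounded interval. Approximating $\psi$ there by polynomials in $L^1$ shows that $\zeta\mapsto\int\psi\,\de\rho_\zeta$ belongs to $\mathcal E$. The distance to $\mathcal E$ is a norm on the finite-dimensional space $W/(W\cap\mathcal E)$. By Lemma~\ref{lem:kill}, there is therefore $c'>0$ such that $\operatorname{dist}(H,\mathcal E)\geq c'|\Lambda H|$ on $W$. Take $H=\EE S_k$, and apply Lemma~\ref{lem:pos} and Jensen's inequality.
\end{proof}

\begin{cor}
In the setting of Theorem~\ref{thm:kernel}, take any randomisation with $L>0$. There is no family of nonnegative measurable functions $\Pi_j$, $j\in\N$, such that
\[
\EE\,P\big(j\in\{x_1,\dots,x_N\}\big)=\int\Pi_j(x)\,\de\rho_\zeta(x)
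\qquad\text{for all }j\in\N,\ \zeta\in\Omega .
\]
\end{cor}

\begin{proof}
Otherwise $\EE S_3=\int\psi\,\de\rho_\zeta$ with $\psi=\sum_jj^{\underline3}\Pi_j\geq0$. The continuous functions $\int\min(\psi,t)\,\de\rho_\zeta$ increase to $\EE S_3$ as $t\to\infty$. By Dini's theorem they converge uniformly on $\Omega$, which contradicts Theorem~\ref{thm:kernel}.
\end{proof}

\begin{rem}
Two questions remain open. First, Corollary~\ref{cor:types} classifies types rather than profiles. For one pole, several zeros and $\sum_i\tau_i\geq0$, Theorem~\ref{thm:prop} excludes proportional moments, but we have not decided whether all the $\err_k$ can vanish. The same question arises with zeros and poles interchanged. Second, the proof of Theorem~\ref{thm:kernel} lets the two zeros collide and the two poles collide. It does not cover types in which the unit circle separates one of these pairs, and for those we have only Theorem~\ref{thm:main}.
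\end{rem}

\end{document}
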